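# Merging Based on a Shifted Potential

Claude

*Autonomous unpublished manuscript*

**Abstract** Takimoto, Koya and Maruoka proved that the leaves of a branching program with entropy gain $\gamma$ can be merged into logarithmically many leaves in $1/\gamma$ while any fixed fraction $c$ of the gain is retained. We prove their theorem by taking the expectation of one pointwise inequality. The idea is to add $c\gamma$ to the gain of every leaf before rounding it to a geometric scale. The proof needs no case distinction, additive error term or auxiliary lemma, and its bound on the number of leaves is smaller than that of the original construction for all $c$ and $\gamma$. We also show that the constant hidden in the original statement necessarily depends on $c$.

**Key words** boosting, branching program, merging scheme, quantization

## 1. Introduction

The boosting algorithm BP.InfoBoost of Takimoto, Koya and Maruoka [8] alternately divides and merges the leaves of a branching program. Merging keeps the program small, but discards some of the information gained by dividing. The main theorem of [8] (Theorem 3 there) controls this loss. If the conditional entropy of the target is $1-\gamma$ before merging, then for any constant $0<c<1$ it can be kept at most $1-c\gamma$ with $O(B(c,\gamma))$ leaves, where

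$$B(c,\gamma)=\frac{\ln\bigl(1/((1-c)\gamma)\bigr)}{\ln(1+1/c)}. \tag{1}$$

The earlier method of Mansour and McAllester [4] gives $O((1/\gamma)\log(1/\gamma))$ leaves for the same task.

The problem later reappeared in information theory. Closest to our work is that of Bhatt, Nazer, Ordentlich and Polyanskiy [1, Theorem 3], who prove the analogue for Shannon information. They write the information as the integral of a tail probability, bound the retained information by summation by parts, and then choose the thresholds. Pensia, Jog and Loh [5] treat the squared Hellinger distance, which is $\gamma$ up to normalization when the labels are balanced. They use a reverse Markov inequality and a case analysis, and retain a small constant fraction rather than a prescribed one. Their result is generalized in [3], and its single-threshold version is reproved in [2, Appendix B].

Behind these arguments lies a common obstacle. Rounding the gain of each leaf down to a geometric scale loses only a constant factor, but gains can be arbitrarily close to zero. So the scale has to be cut off, and the resulting additive loss has to be balanced against the multiplicative one.

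In this paper, we remove the obstacle by shifting all gains away from zero. The shift commutes with expectation, so a single multiplicative estimate proves the theorem. Two ingredients are borrowed. Grouping leaves by intervals of their conditional probability, and noting that an average stays in its interval, is done in both [8] and [1]. Rounding $\log(1+\mu x)$ in place of $\log x$ is the $\mu$-law of signal quantization; see Smith [7]. Our contribution is the observation that applying this law to the gain, with $\mu=1/(c\gamma)$, makes the rest of the analysis unnecessary.

The whole proof is in Section 3. Section 4 compares our bound with (1), and Section 5 records the consequence for boosting.

## 2. Preliminaries

We use the notation of [8]. Let $(x_1,y_1),\ldots,(x_m,y_m)\in X\times\{-1,+1\}$ be a sample and $D$ a distribution on its indices. Expectations are over $i$ drawn from $D$. For a function $f:X\to Z$ with $Z$ countable, put

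$$p_z=\Pr_D(f(x_i)=z),\qquad q_z=\Pr_D(y_i=1\mid f(x_i)=z),$$

with $q_z=1/2$ if $p_z=0$. We call the elements of $Z$ *leaves*, and the random variable $Q=q_{f(x_i)}$ the *posterior* of $f$. With the entropy function $G(q)=2\sqrt{q(1-q)}$, the conditional entropy of the target $Y$ is

$$H_D(Y|f)=\sum_{z\in Z}p_zG(q_z)=\mathrm{E}[G(Q)].$$

The *gain* of a leaf $z$ is $1-G(q_z)$.

A function $g:Z\to M$ *merges* the leaves on which it takes the same value. We write $Q'$ for the posterior of $g\circ f$. By the law of total probability, $Q'$ is the weighted average of the numbers $q_z$ over the group of leaves containing $f(x_i)$, with weights proportional to $p_z$.

## 3. A merging scheme

We state the theorem with an explicit bound on the number of leaves.

**Theorem 1:** *Suppose that $f:X\to Z$ satisfies $H_D(Y|f)=1-\gamma$ with $0<\gamma<1$. Let $0<c<1$ and put $r=(1+1/c)/2>1$. Then some $g:Z\to M$ satisfies*

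$$H_D(Y|g\circ f)\le 1-c\gamma \tag{2}$$

*and*

$$|M|\le 2\left\lfloor\log_r\Bigl(1+\frac1{c\gamma}\Bigr)\right\rfloor+1. \tag{3}$$

**Proof.** Let $g(z)=J(q_z)$, where

$$J(q)=\mathrm{sign}\bigl(q-\tfrac12\bigr)\,\lfloor\log_r\phi(q)\rfloor,\qquad \phi(q)=1+\frac{1-G(q)}{c\gamma}.$$

As $q$ moves from $1/2$ to either end of $[0,1]$, the potential $\phi(q)$ increases from $1$ to $1+1/(c\gamma)$. This gives (3) and shows that $J$ is nondecreasing.

The level sets of $J$ are therefore intervals, which are closed under averaging. Hence $J(Q')=J(Q)$, and so $\phi(Q')\ge\phi(Q)/r$. Taking expectations, we get

$$1+\frac{1-H_D(Y|g\circ f)}{c\gamma}=\mathrm{E}[\phi(Q')]\ \ge\ \frac{\mathrm{E}[\phi(Q)]}{r}=\frac{1+1/c}{r}=2,$$

which is (2). □

Note that the proof of (2) uses only that leaves merged together have the same value of $J$. So (2) also holds for any finer grouping.

## 4. The number of leaves

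In this section, we check that Theorem 1 has the full strength of [8, Theorem 3].

First we compare the exact counts. The construction in [8] uses the thresholds

$$\epsilon_j=\frac{(1-c)\gamma}{2}\,r^{j-1}=c\gamma\,(r^j-r^{j-1})\qquad(j\ge1)$$

and has $|M|=2k$, where $k$ is the first index with $\epsilon_k\ge1$. Since $\epsilon_1<1$, we have $k\ge2$ and hence $c\gamma(r^k-1)>\epsilon_k\ge1$. The logarithm in (3) is thus less than $k$, and Theorem 1 gives $|M|\le 2k-1$ for all $c$ and $\gamma$.

Next we derive the asymptotic form. Since $1+1/(c\gamma)\le 2r/\gamma$, (3) implies

$$|M|\le 3+\frac{2\ln(2/\gamma)}{\ln r}. \tag{4}$$

Fix any $0<c_0<1$. For $c\le c_0$ we have

$$\ln r=\ln(1+1/c)-\ln2\ \ge\ \kappa\ln(1+1/c),\qquad \kappa=1-\frac{\ln 2}{\ln(1+1/c_0)}>0.$$

Therefore

$$|M|\le 3+\frac2\kappa\bigl(1+B(c,\gamma)\bigr)\qquad\text{for all }0<c\le c_0\text{ and }0<\gamma<1. \tag{5}$$

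For a constant $c$, the quantity $B(c,\gamma)$ is at least the positive constant $B(c,1)$. So (5) gives $|M|=O(B(c,\gamma))$ over the whole range $0<\gamma<1$, which is the statement of [8].

One may ask whether $O(B(c,\gamma))$ holds with a constant independent of $c$. No merging scheme achieves this. For fixed $\gamma$, $B(c,\gamma)$ tends to $0$ as $c\to0$, so an additive term as in (5) is necessary. The next proposition shows that the restriction $c\le c_0$ is necessary too.

**Proposition 1:** *For every integer $n\ge2$, there is an instance of Theorem 1 with $c=1-n^{-3}$ and $B(c,\gamma)\le5\log_2n$ in which every $g$ satisfying (2) takes at least $n$ values.*

**Proof.** Let $Z=\{0,1,\ldots,n\}$, $p_0=1-1/n$ and $q_0=1/2$. For $1\le z\le n$, let $p_z=n^{-2}$ and $q_z=z/n$. These values are realized by placing one positive and one negative example at each leaf, with weights $p_zq_z$ and $p_z(1-q_z)$. Leaf $0$ has gain $0$, leaf $n$ has gain $1$, and the others have gain in $[0,1)$. So $n^{-2}\le\gamma<1/n$, which gives the bound on $B(c,\gamma)$.

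Since $G''=-4/G^3\le-4$ on $(0,1)$, the function $G(q)+2q^2$ is concave on $[0,1]$. For any $g$, Jensen's inequality within each group yields

$$H_D(Y|g\circ f)-H_D(Y|f)\ \ge\ 2\,\mathrm{E}[Q^2-Q'^2]=2\,\mathrm{E}[(Q-Q')^2].$$

Suppose $g$ merges two of the leaves $1,\ldots,n$. Their posteriors differ by at least $1/n$, so their squared distances to the group average sum to at least $1/(2n^2)$. The right-hand side is then at least $n^{-4}>(1-c)\gamma$, contradicting (2). □

## 5. BP.InfoBoost

For completeness, we derive the boosting guarantee of [8]. The calculation in this section is the standard one of Schapire and Singer [6].

The algorithm starts with the uniform distribution $D_1=U$ and a constant leaf function $\ell_0$. In round $t$, it receives a weak hypothesis $h_t:X\to\{-1,+1\}$ and divides the leaves according to $f_t=(\ell_{t-1},h_t)$. Write $H_{D_t}(Y|f_t)=1-\gamma_t$. By the concavity of $G$, we have $\gamma_t\ge1-H_{D_t}(Y|h_t)$.

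BP.InfoBoost merges only leaves that agree on $h_t$. So we take $g_t$ from Theorem 1, applied to $f_t$ and $D_t$, and use the finer grouping $\ell_t=(g_t\circ f_t,h_t)$. For each new leaf $l$, let $W_l^{\pm}=\Pr_{D_t}(\ell_t(x_i)=l,\ y_i=\pm1)$. The weights and the next distribution are

$$w_t[l]=\frac12\ln\frac{W_l^+}{W_l^-},\qquad D_{t+1}(i)=\frac{D_t(i)\,e^{-y_iw_t[\ell_t(x_i)]}}{Z_t},$$

where $Z_t$ makes the total mass $1$. The output is the sign of $F_T(x)=\sum_{t=1}^Tw_t[\ell_t(x)]$. By convention, a leaf of mass zero has weight $0$, a leaf whose mass lies on one label has weight $\pm\infty$, and the sum $F_T(x)$ stops at its first infinite term.

**Corollary 1:** *If $0<\gamma_t<1$ in every round, then depth $t$ has at most $6+4\log_r(2/\gamma_t)$ nodes, and*

$$\Pr_U\bigl(\mathrm{sign}(F_T(x_i))\ne y_i\bigr)\le\prod_{t=1}^TH_{D_t}(Y|\ell_t)\le\prod_{t=1}^T(1-c\gamma_t).$$

**Proof.** The number of nodes is at most twice the bound (4). The update turns both $W_l^+$ and $W_l^-$ into $\sqrt{W_l^+W_l^-}$ before normalization. So

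$$Z_t=\sum_l2\sqrt{W_l^+W_l^-}=H_{D_t}(Y|\ell_t)\le1-c\gamma_t,$$

where the inequality is (2) for the finer grouping. Unrolling the update gives $\frac1m\sum_ie^{-y_iF_T(x_i)}=\prod_tZ_t$, and each misclassified example contributes at least $1/m$ to the left-hand side. □

## 6. Remarks and future works

(1) The proof of Theorem 1 uses neither the concavity nor the symmetry of $G$. The gain $1-G$ can be replaced by any $u:[0,1]\to[0,A]$ that vanishes at a point $\pi$, is nonincreasing on $[0,\pi]$ and is nondecreasing on $[\pi,1]$. Put $\gamma=\mathrm{E}[u(Q)]$, assumed positive, and use $\mathrm{sign}(q-\pi)$ in $J$. The same proof gives $\mathrm{E}[u(Q')]\ge c\gamma$ with at most $2\log_r(1+A/(c\gamma))+1$ leaves.

(2) In particular, let $\pi=\Pr_D(y_i=1)$, say $\pi\le1/2$, and let $u(q)$ be the binary Kullback–Leibler divergence of $q$ from $\pi$ in bits. Then $\gamma$ is the Shannon mutual information, and we may take $A=\log_2(1/\pi)$. Since $G$ dominates the binary Shannon entropy, $\gamma\le G(\pi)\le2\sqrt\pi$, and so $A\le2\log_2(2/\gamma)$. Together with $\ln r\ge1-1/r\ge(1-c)/2$, this gives $O(\log(2/\gamma)/(1-c))$ leaves with an absolute constant. Thus the same argument also recovers the order of the bound in [1, Theorem 3].

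(3) We have not tried to optimize the dependence on $c$ as $c\to1$. Our bound grows like $(1-c)^{-1}$, while the instances of Proposition 1 require $(1-c)^{-1/3}$ leaves. It would be interesting to obtain the optimal dependence by an equally short argument.
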